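\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\av}[1]{\overline{#1}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Reconstruction Limit of Compressed Sensing with a Correlated Compression Matrix Crosses the Donoho--Tanner Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the limit of $L_1$-norm reconstruction for Kronecker-type Gaussian compression matrices. For arbitrary well-conditioned correlation matrices, with no assumption of weakness, stationarity or decay, we compute the deviation from the Donoho--Tanner curve at both ends of the range of signal densities, with exact constants. The two deviations have opposite signs. In particular, every nontrivial well-conditioned stationary correlation strictly improves the reconstruction of sparse signals and strictly degrades that of dense signals. The same holds for adjacent correlation at its singular endpoint, where the degradation is of a larger order.
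\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a sparse vector from fewer linear measurements than it has entries \cite{CRT,D1}. One observes
\[
y=Fx^0,
\]
where $F$ is a $P$-by-$N$ compression matrix and $\alpha=P/N$ is the compression rate. The entries of $x^0$ are independent. Each is zero with probability $1-\rho$ and standard Gaussian otherwise, where $0<\rho<1$. The $L_1$-norm reconstruction minimizes $\|x\|_1$ subject to $Fx=y$, and it succeeds if $x^0$ is the only minimizer. The reconstruction limit $\alpha_c$ is the rate that separates success from failure as $N\to\infty$.

For i.i.d.\ Gaussian $F$ the limit was found by combinatorial geometry \cite{D2,DT} and by the replica method \cite{KWT}. It is the Donoho--Tanner curve
\begin{equation}\label{eq:q}
\alpha_0(\rho)=\min_{t>0}q(t)=q(\tau),\qquad q(t)=\rho(1+t^2)+(1-\rho)\,\E(|z|-t)_+^2,
\end{equation}
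where $z$ is standard Gaussian. Takeda and Kabashima \cite{TK} turned to the Kronecker model
\[
F=\sqrt{R_{\rm r}}\;\Xi\,\sqrt{R},
\]
in which $\Xi$ is i.i.d.\ Gaussian, $R_{\rm r}$ is nonsingular, and $R=\sqrt R^{\,T}\sqrt R$ is the correlation between columns. They derived replica equations for $\alpha_c$ and solved them by Monte Carlo for a correlation $r$ between adjacent columns. At $\rho=r=1/2$ they found $0.8406$ in place of $0.8312$, and they concluded that strong correlation slightly degrades the reconstruction. Their later replica study of two-by-two blocks \cite{TK2} also reports an increase at $\rho=1/2$.

Rigorous variational descriptions of $\alpha_c$ have since become available through conic geometry \cite{ALMT}, Gaussian comparison \cite{CMW} and message passing \cite{H}. Huang \cite{H} found numerically that the limit can move either way and depends on the sign pattern of the signal. Bounds in terms of condition numbers are given in \cite{ALW}. Chen et al.\ \cite{CZ} recently showed that an $\ell_4$ bound on the row-space projection is sufficient for a matrix to have the limit $\alpha_0$. As far as we know, none of these works determines the sign or the size of $\alpha_c-\alpha_0$ for a given correlation.

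In this article we determine both, at low and at high density. We call $R$ \emph{well conditioned} if it has unit diagonal and spectrum in $[1/\kappa,\kappa]$, with $\kappa$ independent of $N$. Let $r_*>0$ be the largest correlation carried by a positive fraction of the columns. We prove that
\[
\alpha_c-\alpha_0=-\rho^{2/(1+r_*)+o(1)}\qquad(\rho\to0),
\]
and we find the prefactor (Theorem~\ref{th:low}). With $\eps=1-\rho$ we also prove that
\[
\alpha_c-\alpha_0=\frac2\pi(1+O(\eps))\,\Theta\,\eps^2+\frac4{\pi^2}\,\Delta\,\eps^4+O(\eps^{9/2})\qquad(\rho\to1),
\]
where $\Theta,\Delta\ge0$ are explicit functions of $R^{-1}$ (Theorem~\ref{th:high}). Theorem~\ref{th:adj} covers the singular case $|r|=1/2$ of the model in \cite{TK}. It follows that the conclusion of \cite{TK} holds at high density and is reversed at low density, for every $0<|r|\le1/2$.

Throughout, $N\to\infty$ first, and asymptotic statements in $\rho$ hold for every limit point. The letters $K$ and $c$ denote positive constants that may change from line to line.

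\section{Variational analysis}\label{sec:var}

In this section we reduce $\alpha_c$ to a convex problem. The reduction is essentially known \cite{ALMT,CMW,H}, and we give the form that we need. The matrix $R$ is well conditioned until Section~\ref{sec:adj}.

Let $s_i=\sgn x^0_i$, and call site $i$ a \emph{spike} if $s_i\ne0$. Put $b_i(x)=s_ix$ at a spike and $b_i(x)=|x|$ elsewhere. Thus $B_i=\partial b_i(0)$ is $\{s_i\}$ or $[-1,1]$. Let $\xi=\sqrt R^{\,T}g$, with $g$ standard Gaussian and independent of $s$, and define
\[
W_t(h)=2\xi^Th-h^TRh-2t\sum_ib_i(h_i).
\]
The maximizer is characterized by $\xi_i-(Rh)_i\in t\,\partial b_i(h_i)$ for all $i$. At the maximizer,
\begin{equation}\label{eq:dual}
\max W_t=h^TRh=\min_{v_i\in tB_i}(\xi-v)^TR^{-1}(\xi-v).
\end{equation}
For random vectors write $\av{f_i}=N^{-1}\sum_i\E f_i$ and $\ip hk=\av{h_ik_i}$. Our cost function is
\begin{equation}\label{eq:d}
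d(t)=N^{-1}\E\max W_t=\sup_hV(h),\qquad V(h)=2\ip\xi h-\ip h{Rh}-2t\,\av{b_i(h_i)}.
\end{equation}
It is convex, $d(0)=1$, and the choice $h=-ts$ gives $d(t)\ge\rho t^2$. For $R=I$ it equals $q$.

We estimate $d$ with trial vectors. Given $h$, choose $v_i\in t\,\partial b_i(h_i)$ and put $e=\xi-Rh-v$. Since $tb_i(h_i+k_i)-tb_i(h_i)-v_ik_i\ge(t-|v_i|)|k_i|$, every $k$ satisfies
\begin{equation}\label{eq:inc}
V(h+k)-V(h)\le2\ip ek-\ip k{Rk}-2\,\av{(t-|v_i|)|k_i|}.
\end{equation}
This gives the usual duality-gap bound
\begin{equation}\label{eq:gap}
V(h)\le d(t)\le V(h)+\kappa\ip ee .
\end{equation}

Next we relate $d$ to reconstruction. Success means that $\ker F$ meets the cone $\mathcal D=\{h:\sum_ib_i(h_i)\le0\}$ only at $0$. Equivalently, $\ker\Xi$ meets $\mathcal K=\sqrt R\,\mathcal D$ only at $0$. We use \cite[Theorem I]{ALMT}. Let $\mathcal K$ be a closed convex cone, let $\mathfrak d=\E_g|\mathrm{Proj}_{\mathcal K}g|^2$, and let $a=\sqrt{8\ln(4/\zeta)}$. A uniformly random subspace of codimension $P$ meets $\mathcal K$ only at $0$ with probability at least $1-\zeta$ if $P\ge\mathfrak d+a\sqrt N$, and with probability at most $\zeta$ if $P\le\mathfrak d-a\sqrt N$.

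If $s\neq0$, then $h=-s$ is a Slater point, and Lagrange duality gives
\[
|\mathrm{Proj}_{\mathcal K}g|^2=\sup_{h\in\mathcal D}\,(2\xi^Th-h^TRh)=\inf_{t>0}\max W_t .
\]
For fixed $t$ the maximizer has $\E|h|^2=O(N)$. The gradient of $\max W_t$ in $g$ is $2\sqrt Rh$. Changing $s_i$ changes $\max W_t$ by at most $4t\max(|h_i|,|h_i'|)$, where $h'$ is the new maximizer. By the Poincar\'e and Efron--Stein inequalities, $N^{-1}\max W_t-d(t)\to0$ in probability.

Along subsequences $d$ converges to a finite convex function that tends to infinity with $t$. Pointwise convergence of convex functions to such a limit implies convergence of their infima. Since $|\mathrm{Proj}_{\mathcal K}g|^2\le|g|^2$, we may average over $g$, and we obtain $\mathfrak d/N-\inf d\to0$ in probability. This proves the following.

\begin{theorem}\label{th:var}
Let $R$ be well conditioned and put $\alpha_c=\inf_{t>0}d(t)$. The probability of success tends to one if $\liminf(\alpha-\alpha_c)>0$, and to zero if $\limsup(\alpha-\alpha_c)<0$.
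\end{theorem}

At the minimizing $t$ we have $\av{b_i(h_i)}=0$, so $\alpha_c=\ip h{Rh}=\ip\xi h$. With $\widehat\chi=t^{-2}$ and $\widehat x=h/t$, these are the threshold equations of \cite{TK}.

\section{Low-density analysis}\label{sec:low}

Our approach follows the virial expansion of a dilute gas. We show that the nonzero sites of the maximizer can be treated as isolated sites and pairs, and we then compute the contribution of a pair.

Since $\sum_jR_{ij}^2\le\kappa^2$, a row has at most $\kappa^2/\eta^2$ entries of modulus at least $\eta$. After passing to a subsequence, the measures
\[
\mu_N=\frac1N\sum_{i<j}\delta_{|R_{ij}|}
\]
therefore converge vaguely on $(0,1]$ to a measure $\mu$. It is zero exactly when $N^{-1}\sum_{i\ne j}R_{ij}^4\to0$. We assume $\mu\ne0$ and let $r_*\le1-1/\kappa$ be the top of its support.

The equation $q'(\tau)=0$ gives
\begin{equation}\label{eq:rho}
\rho\sim\sqrt{2/\pi}\;\tau^{-3}e^{-\tau^2/2}\qquad(\rho\to0).
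\end{equation}
All estimates below are uniform in $|t-\tau|\le\tau^{-2}$, where $e^{-t^2/2}=\rho^{1+o(1)}$.

Put $r_-=r_*/2$. A pair with $|R_{ij}|\ge r_-$ is called a \emph{bond}. Since $r_*<1$, we can fix $r_+\in(r_*,1)$, $\delta\in(0,1)$ and $\gamma$ such that
\begin{equation}\label{eq:gamma}
\frac2{1+r_*}<\gamma<(1-\delta)^2\min\Big\{\frac2{1+r_-},\frac3{1+2r_+}\Big\}.
\end{equation}
In particular $\gamma<1+(1-\delta)^2$. A quantity is \emph{negligible} if it is $O(\rho^{\gamma'})$ for some $\gamma'>2/(1+r_*)$. Suppose that every moment of a variable is bounded by a power of $t$. By H\"older's inequality, its integral over an event of negligible probability is then negligible.

For a set $U$ of sites, let $h^U$ maximize $W_t$ among vectors supported in $U$, and let $y^U=\xi-Rh^U$.

\begin{lemma}\label{lem:cell}
Let $\Lambda$ be a set of boundedly many sites, with $|R_{ij}|\le r_+$ for distinct $i,j\in\Lambda$. Outside an event of negligible probability there is a set $C\subset\Lambda$, which is empty, a single site or a bond, with the following properties.

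(a) For all $U\subset\Lambda$ we have $h^U=h^{U\cap C}$, and $|y^U_j|<(1-\delta)t$ for $j\in\Lambda\setminus C$.

(b) $C$ contains every spike of $\Lambda$. If there is none, then $C=\{j\in\Lambda:|\xi_j|\ge(1-\delta)t\}$.

(c) $|h^C|\le Kt$, where $K$ depends only on $r_+$.
\end{lemma}

\begin{proof}
Write $\xi_j=a_j\cdot g$ for $j\in\Lambda$, where $a_i\cdot a_j=R_{ij}$ and $g$ is now standard Gaussian in $\mathbb R^{|\Lambda|}$. The point $x^U=g-\sum_jh^U_ja_j$ is the projection of $g$ onto $\Pi_U=\{x:a_j\cdot x\in tB_j,\ j\in U\}$, and $y_j^U=a_j\cdot x^U$. Let $n$ be the number of spikes in $\Lambda$. We work on the event
\[
nt^2+|g|^2\le\gamma t^2 .
\]
Treating $n=0$, $n=1$ and $n\ge2$ separately shows that its complement has probability at most $\rho^{\gamma-o(1)}$.

Let $\mathcal N(x)=\{j\in\Lambda:|a_j\cdot x|\ge(1-\delta)t\}$. For $U\subset\mathcal N(x)$ and $\sigma_j=\sgn(a_j\cdot x)$ we have $|U|(1-\delta)t\le|x|\,|\sum_{j\in U}\sigma_ja_j|$. Hence, by \eqref{eq:gamma}, if $|x|^2\le\gamma t^2$ then $\mathcal N(x)$ is empty, a single site, or a bond $\{i,j\}$ with $R_{ij}\sigma_i\sigma_j>0$. Also $\mathcal N(x^U)$ contains the support of $h^U$. For (a) it is therefore enough to find a set $C$ of this kind that contains every $\mathcal N(x^U)$.

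Suppose $n=0$, and take $C=\mathcal N(g)$. Then $0\in\Pi_U$, so $|x^U|\le|g|$. For $j\in\mathcal N(x^U)$, every nonzero term of $\xi_j=y^U_j+\sum_iR_{ji}h^U_i$ has the sign of $y_j^U$. Thus $j\in C$.

Suppose $l$ is the only spike. Then $|g|<(1-\delta)t$, so $x^U=g$ and $\mathcal N(x^U)=\emptyset$ when $l\notin U$. Put $\tilde g=x^{\{l\}}$ and $C=\mathcal N(\tilde g)$. We have $|\tilde g|^2\le t^2+|g|^2\le\gamma t^2$ and $l\in C$. When $l\in U$, the point $x^U$ is also the projection of $\tilde g$ onto $\Pi_U$. This set contains $ts_la_l$, the point of the hyperplane $\Pi_{\{l\}}$ nearest to $0$. Hence $|x^U|\le|\tilde g|$. If $j\ne l$ lies in $\mathcal N(x^U)$, then $\mathcal N(x^U)=\{l,j\}$ and
\[
a_j\cdot\tilde g=y^U_j+(1-R_{jl}^2)h^U_j .
\]
The two terms do not have opposite signs, so $j\in C$.

This proves (a) and (b). Part (c) follows from $|g-x^C|\le2\sqrt\gamma\,t$ and $|C|\le2$.
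\end{proof}

Let the \emph{window} $\Lambda_i$ consist of $i$ and the sites bonded to it. Our trial vector is
\[
h_i=h_i^{\Lambda_i}.
\]
The coordinate $h_i$ is odd in $(\xi,s)$, is $K$-Lipschitz in $\xi$, and satisfies $|h_i|\le K(t+|\xi_{\Lambda_i}|)$. It vanishes unless $\Lambda_i$ contains a spike or a site with $|\xi_j|>t$. Hence $\Pr(h_i\ne0)\le\rho^{1-o(1)}$.

Fix a small $\eta>0$. In this section $K$ does not depend on $\eta$, although the constants in $O(\cdot)$ may. Let $A_i$ be the set of $j$ such that $|R_{ab}|\ge\eta$ for some $a\in\Lambda_i$ and $b\in\Lambda_j$. It contains $\Lambda_i$ and has at most $K/\eta^2$ elements. The remaining sites act on $i$ through
\[
T_i=\sum_{j\notin A_i}R_{ij}h_j .
\]
This sum need not be absolutely bounded, so we must use cancellation. Let $\mathcal F_i$ be generated by $(\xi_j,s_j)_{j\in\Lambda_i}$.

\begin{lemma}\label{lem:far}
Given $c_0>0$, the following hold for small enough $\eta$.

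(a) $\E e^{4t|T_i|/\delta}=O(1)$.

(b) On the event $\max_{j\in\Lambda_i}|\xi_j|\le2t$, we have $|\E[T_i|\mathcal F_i]|+\mathrm{Var}(T_i|\mathcal F_i)=O(\rho^{1-c_0})$.
\end{lemma}

\begin{proof}
We use \cite[Theorem 1]{CDP}. If jointly Gaussian vectors $X_a$ have a covariance matrix that is at most $p$ times its block-diagonal part, then $\E\prod_af_a(X_a)\le\prod_a(\E f_a(X_a)^p)^{1/p}$ for all $f_a\ge0$.

Each window meets at most $K$ others. The sites $j\notin A_i$ therefore split into $K$ classes with disjoint windows, and none of these windows meets $\Lambda_i$. The covariance of $\xi$ outside $\Lambda_i$ has spectrum in $[1/\kappa,\kappa]$, with or without conditioning on $\mathcal F_i$. The signs in disjoint windows are independent. Apply the quoted inequality within each class, Jensen's inequality to the signs, and H\"older's inequality across classes. With $p=K\kappa^2$ we get
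\begin{equation}\label{eq:dec}
\ln\E e^{\lambda T_i}\le\frac1p\sum_{j\notin A_i}\ln\E e^{p\lambda R_{ij}h_j},
\end{equation}
and the same holds conditionally on $\mathcal F_i$.

For (a), note that $\E h_j=0$. The bounds on $h_j$ and H\"older's inequality give
\[
\E e^{ah_j}\le1+a^2\,\E\,h_j^2e^{|ah_j|}\le1+a^2\rho^{1/2}\qquad(|a|\le ct),
\]
with $c$ independent of $\eta$. Take $\lambda=\pm4t/\delta$ in \eqref{eq:dec}. Since $|R_{ij}|<\eta$, the last bound applies for small $\eta$, and the right side of \eqref{eq:dec} is $O(t^2\rho^{1/2})$.

For (b), let $m_j$ be the conditional mean of $\xi_{\Lambda_j}$. Then $|m_j|\le K\eta t$ and $\sum_{j\notin A_i}|m_j|^2\le Kt^2$, and the conditional variances are at most one. For small $\eta$, the window $\Lambda_j$ thus contains a spike or a site with $|\xi_a|\ge t$ with conditional probability $O(\rho^{1-c_0/2})$. The second-order terms in $\lambda$ of \eqref{eq:dec} give
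\[
\mathrm{Var}(T_i|\mathcal F_i)\le p\sum_jR_{ij}^2\,\E[h_j^2|\mathcal F_i]=O(\rho^{1-c_0}).
\]
Now regard $\E[h_j|\mathcal F_i]$ as a function of $m_j$. It vanishes at $0$ by oddness. On the ball $|m_j|\le K\eta t$ its gradient is $O(\rho^{1-c_0/2})$, because $\nabla h_j$ is bounded and vanishes outside the event just described. The Cauchy--Schwarz inequality for $\sum_j|R_{ij}||m_j|$ completes the proof.
\end{proof}

We now insert $h$ into \eqref{eq:gap}. Choose $c_0<1+(1-\delta)^2-\gamma$. Let $v_i$ be the point of $t\,\partial b_i(h_i)$ nearest to $\xi_i-(Rh)_i$. Apply Lemma~\ref{lem:cell} to $\Lambda=\bigcup_{j\in A_i}\Lambda_j$. Its hypothesis fails for only $o(N)$ sites $i$. By Lemma~\ref{lem:far}(a), the contribution of each such site is bounded independently of $N$, so we may ignore them.

On the good event of Lemma~\ref{lem:cell} we have $h_j=h_j^C$ for all $j\in A_i$. Therefore
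\begin{equation}\label{eq:field}
\xi_i-(Rh)_i=y^C_i+\sum_{j\in C\setminus A_i}R_{ij}h^C_j-T_i .
\end{equation}
If $i\notin C$, the sum is at most $K\eta t\le\delta t/2$ in modulus. Then $e_i=0$ unless $|T_i|>\delta t/2$, which has probability $O(e^{-2t^2})$. If $i\in C$, the sum is empty and $|e_i|\le|T_i|$. In this case $\Lambda_i$ contains a spike or $|\xi_i|\ge(1-\delta)t$. That event belongs to $\mathcal F_i$ and has probability at most $\rho^{(1-\delta)^2-o(1)}$. By Lemma~\ref{lem:far}(b) and the choice of $c_0$, $\ip ee$ is negligible.

In the same way, $\E h_iT_i=O(\rho^{2-c_0-o(1)})$ is negligible. Put $w_i(U)=h_i^U(Rh^U)_i$. On the good event, the optimality conditions for $h^C$ and Lemma~\ref{lem:cell}(a) give
\[
2\xi_ih_i-h_i(Rh)_i-2tb_i(h_i)+h_iT_i=w_i(C)=w_i(\{i\})+\sum_{\text{bonds }U\ni i}\big(w_i(U)-w_i(\{i\})\big).
\]
Let $J(r)=\E\max W_t-2q(t)$ for a system of two sites with correlation $r$. It is even in $r$, and $J(0)=0$. Averaging the last identity and using \eqref{eq:dual} and \eqref{eq:gap}, we obtain
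\begin{equation}\label{eq:virial}
d(t)=q(t)+\frac1N\sum_{\text{bonds }\{i,j\}}J(R_{ij})+\text{negligible}.
\end{equation}

It remains to evaluate $J$ for $0\le r\le r_+$. Let $(h_1,h_2)$ be the two-site maximizer. At fixed $\xi$, the $r$-derivative of $\max W_t$ is $-2h_1h_2$. The mixed derivative in $\xi_1,\xi_2$ is $-2r/(1-r^2)$ when $h_1h_2\ne0$, and is zero otherwise. Gaussian integration by parts gives
\[
J'(r)=-2\,\E\Big[\Big(\frac r{1-r^2}+h_1h_2\Big)1_{\{h_1h_2\ne0\}}\Big].
\]
We split this according to the number of spikes.

With no spike, use the change of variables $\xi=Rh+t\sigma$ on the quadrant with signs $\sigma$, as in \cite{Z}. The density of $h$ there is
\[
\frac{\sqrt{1-r^2}}{2\pi}\exp\Big(-\frac12h^TRh-t|h_1|-t|h_2|-\frac{t^2}{1+\sigma_1\sigma_2r}\Big).
\]
The two quadrants with $\sigma_1=\sigma_2$ contribute the main term of \eqref{eq:Jp} below. The other two contribute $O((r+t^{-2})t^{-2}e^{-t^2/(1-r)})$, which is absorbed in the error term because $re^{-2rt^2}=O(t^{-2})$.

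With one spike, say $s_1=1$, put $Y=\xi_2-r(\xi_1-t)$. This is Gaussian with mean $rt$ and variance $1-r^2$, and it is independent of $\xi_1$. We have $|h_2|=(|Y|-t)_+/(1-r^2)$ and $h_1=\xi_1-t-rh_2$. By \eqref{eq:rho}, the contribution is
\[
O\big(\rho\,t^{-1}e^{-t^2(1-r)/(2+2r)}\big)=O\big(t^{-4}e^{-t^2/(1+r)}\big).
\]
Two spikes contribute $O(\rho^2t^2)=O(t^{-4}e^{-t^2})$. Thus, uniformly in $r$,
\begin{equation}\label{eq:Jp}
J'(r)=-\frac2\pi\Big(\frac r{\sqrt{1-r^2}}+O(t^{-2})\Big)t^{-2}e^{-t^2/(1+r)}.
\end{equation}
For $r\in[r_-,r_+]$, integration from $0$ to $r$ multiplies the main term by $(1+o(1))(1+r)^2t^{-2}$.

Since $r_*$ lies in the support of $\mu$, the sum in \eqref{eq:virial} is $-\rho^{2/(1+r_*)+o(1)}$, and it dominates the negligible terms. Replacing $t$ by $\tau$ changes it by a factor $1+o(1)$. Finally $q''\ge2\rho$, so $q(\tau\pm\tau^{-2})-q(\tau)\ge\rho\tau^{-4}$, which is much larger than that sum. By convexity the minimum of $d$ lies in $|t-\tau|\le\tau^{-2}$. We have proved our first main result.

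\begin{theorem}\label{th:low}
Let $R$ be well conditioned, with $\mu_N\to\mu\ne0$. As $\rho\to0$,
\begin{equation}\label{eq:low}
\alpha_c-\alpha_0=-(1+o(1))\,\frac2{\pi\tau^4}\int_{[r_*/2,\,r_*]}\frac{r(1+r)^{3/2}}{(1-r)^{1/2}}\,e^{-\tau^2/(1+r)}\,\mu(dr).
\end{equation}
In particular $\alpha_c<\alpha_0$ for all sufficiently small $\rho$.
\end{theorem}

\section{High-density analysis}\label{sec:high}

Now $\eps=1-\rho$ is small, and the zeros of the signal are the rare objects. The relevant parameters are
\[
\omega_i=(R^{-1})_{ii}\in[1,\kappa],\qquad c_{ij}=(R^{-1})_{ij}/\sqrt{\omega_i\omega_j}.
\]
Up to sign, the $c_{ij}$ are the partial correlations. Let $M$ be the off-diagonal part of $(c_{ij})$, so that $I+M$ has spectrum in $[\kappa^{-2},\kappa^2]$. Constants in this section depend only on $\kappa$.

Put $u_i=t\sqrt{\omega_i}$ and $x_i=(R^{-1}\xi)_i/\sqrt{\omega_i}$. Then $x$ has covariance $I+M$, and \eqref{eq:dual} becomes
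\begin{equation}\label{eq:dual2}
1-d(t)=\sup_{y_i\in u_iB_i}\big\{2\ip xy-\ip y{(I+M)y}\big\}.
\end{equation}
The right side is at most $2\eps t\sqrt\kappa-\rho t^2/\kappa$. Since $\alpha_c\le1$, only $t\le K\eps$ matters.

Write $s_i=(1-z_i)\sigma_i$, where the $\sigma_i$ are uniform signs and the $z_i$ are Bernoulli$(\eps)$, all independent. Put $p_i=u_i\sigma_i$ and $X=x-Mp$. With $y=p+k$, the objective in \eqref{eq:dual2} is
\begin{equation}\label{eq:obj}
-\av{u_i^2}+2\ip{X-p}k-\ip kk-\ip k{Mk}.
\end{equation}
Let $\chi_i$ be the point of $[-u_i,u_i]$ nearest to $X_i$. Without its last term, \eqref{eq:obj} is maximized by
\[
k_i=z_i\tilde k_i,\qquad \tilde k_i=\chi_i-p_i .
\]
We use this as the trial vector. Note that $\tilde k$ is independent of $z$, and $|\tilde k_i|\le K\eps$.

We first compute its value. Since $X_i$ is independent of $\sigma_i$, the first three terms of \eqref{eq:obj} equal
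\[
-\rho\,\av{u_i^2}+\eps\,\av{\psi_i(X_i)},\qquad\psi_i(X)=X^2-(|X|-u_i)_+^2 .
\]
The function $a\mapsto\E\psi_i(x_i-a)$ is even, and its second derivative is
\[
2\Pr(|x_i-a|<u_i)=2\sqrt{2/\pi}\,u_i+O(u_i^3+u_ia^2).
\]
The variable $(Mp)_i$ is independent of $x$ and has fourth moment $O(\eps^4)$. By \eqref{eq:q}, these three terms therefore equal
\[
1-\av{q(u_i)}+\sqrt{\frac2\pi}\,\frac\eps N\sum_{i\ne j}u_iu_j^2c_{ij}^2+O(\eps^6).
\]
For the last term, $\ip k{Mk}=\eps^2\ip{\tilde k}{M\tilde k}$, because $M$ has zero diagonal. We have $\chi_i=u_i\sgn x_i$ unless $|x_i|\le u_i+|(Mp)_i|$, an event of probability $O(\eps)$. The bound on $\|M\|$ and the arcsine formula for $\E\sgn x_i\sgn x_j$ give
\[
\ip k{Mk}=\frac2\pi\,\frac{\eps^2}N\sum_{i\ne j}u_iu_jc_{ij}\arcsin c_{ij}+O(\eps^{9/2}).
\]

Next we show that the trial vector is nearly optimal. Half the gradient of \eqref{eq:obj} at $k$ is $X-\chi-Mk$. It differs from a vector in the normal cone of the constraint set by a vector $e$ with
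\[
|e_i|\le z_i\,|(Mk)_i|\,1\{|X_i|\le u_i+|(Mk)_i|\}.
\]
As in \eqref{eq:gap}, the supremum exceeds the trial value by at most $\kappa^2\ip ee$. Write $Mk=m+n$ with $m=\eps M\tilde k$. Then $\ip mm=O(\eps^4)$. Given $(x,\sigma)$, the variable $n_i=\sum_{j\ne i}c_{ij}(z_j-\eps)\tilde k_j$ is independent of $z_i$, with second moment $O(\eps^3)$ and fourth moment $O(\eps^5)$. Distinguishing the cases $|n_i|\le|m_i|$ and $|n_i|>|m_i|$, we find
\[
e_i^2\le4z_i\big(m_i^2+n_i^2\,1\{|X_i|\le3\sqrt\eps\}+n_i^4/\eps\big).
\]
Since $\Pr(|X_i|\le3\sqrt\eps)=O(\sqrt\eps)$, it follows that $\ip ee=O(\eps^{9/2})$. Altogether,
\begin{equation}\label{eq:dhigh}
d(t)=\av{q(u_i)}+\frac1N\sum_{i\ne j}\Big(\frac2\pi\eps^2u_iu_jc_{ij}\arcsin c_{ij}-\sqrt{\frac2\pi}\,\eps u_iu_j^2c_{ij}^2\Big)+O(\eps^{9/2}).
\end{equation}

Finally we minimize over $t$. We have $\tau=\sqrt{2/\pi}\,\eps+O(\eps^2)$. Since $2\rho\le q''\le2$, we also have $q(u)=\alpha_0+(1+O(\eps))(u-\tau)^2$. Replacing every $u_i$ by $\sqrt{2/\pi}\,\eps$ in the double sum causes an error of at most
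\[
K\eps^3\,\av{|u_i-\tau|}+K\eps^5\le\eps\,\av{(u_i-\tau)^2}+K\eps^5 .
\]
Define the nonnegative quantities
\[
\Theta=1-\frac{\big(\av{\sqrt{\omega_i}}\big)^2}{\av{\omega_i}},\qquad
\Delta=\frac1N\sum_{i\ne j}c_{ij}(\arcsin c_{ij}-c_{ij})\ \ge\ \frac1{6N}\sum_{i\ne j}c_{ij}^4 .
\]
The minimum of $\av{(u_i-\tau)^2}$ over $t$ is $\tau^2\Theta$. This gives our second main result.

\begin{theorem}\label{th:high}
Uniformly over $N$ and all well-conditioned $R$ with a given $\kappa$, as $\eps=1-\rho\to0$,
\begin{equation}\label{eq:high}
\alpha_c-\alpha_0=\frac2\pi(1+O(\eps))\,\Theta\,\eps^2+\frac4{\pi^2}\,\Delta\,\eps^4+O(\eps^{9/2}).
\end{equation}
In particular, if $\liminf_N(\Theta+\Delta)>0$, then $\alpha_c>\alpha_0$ for all $\rho$ sufficiently close to one.
\end{theorem}

\section{Example: adjacent correlation}\label{sec:adj}

We return to the model of \cite{TK}. The sites form a ring, $R_{i,i\pm1}=r$, and the other off-diagonal entries vanish. For $0<|r|<1/2$ the matrix is well conditioned, and the two theorems apply. The simulations of \cite{TK} concern $r=1/2$, where $R$ is singular, and we now treat this case.

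Take $N$ even. Changing the sign of every second coordinate lets us assume $r=-1/2$, so that
\[
h^TRh=\tfrac12\sum_i(h_{i+1}-h_i)^2 .
\]
We define $d(t)=\sup_hV(h)$ on the infinite chain. The supremum is over \emph{fields}, that is, square-integrable shift-equivariant functions of $(\xi,s)$, and now $\av{f_i}=\E f_0$.

First we check that $\alpha_c=\inf d$ is still the reconstruction limit. With probability tending to one, $\sum_ib_i(\pm1)>0$ for both signs. On this event $\mathcal A$, the cone $\mathcal D$ meets $\ker R$ only at $0$, and $W_t$ has a maximizer $h$. Let $I$ be a maximal arc on which $h$ has constant sign $\sigma\ne0$. Summing the optimality conditions over $I$ gives
\[
\sum_{i\in I}\big(\sigma\xi_i-tb_i(\sigma)\big)=\sigma\sum_{i\in I}(Rh)_i\ge0 .
\]
On $\mathcal A$ this excludes the whole ring, since $\sum_i\xi_i=0$. For a fixed arc and sign, the left side has mean $-t\eps|I|$ and is nonnegative with probability at most $2e^{-c|I|}$, where $c=c(t,\rho)$. The Green function of $R$ on $I$ lies between $0$ and $|I|$, so the maximum principle gives $|h_i|\le|I|\sum_{j\in I}(|\xi_j|+t)$ on $I$. Summing over the arcs that contain $i$, we see that $\E[h_i^2;\mathcal A]$ is bounded independently of $N$.

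Subtracting $\beta|h|^2$ from $W_t$, with $\beta>0$, therefore changes $N^{-1}\max W_t$ by $O(\beta)$ in mean on $\mathcal A$. For the modified problem, the proximal gradient iteration with a small step is a strict contraction, both on the ring (uniformly in $N$) and on fields. Its iterates depend on finitely many neighboring sites. By the law of large numbers, the modified maximum divided by $N$ converges in probability to $\sup_h\{V(h)-\beta\ip hh\}$. Letting $\beta\to0$ shows that $N^{-1}\max W_t\to d(t)<\infty$ in probability. The rest of the proof of Theorem~\ref{th:var} is unchanged.

Now let $\rho\to0$. We use the trial field of Section~\ref{sec:low} with $\mu=\delta_{1/2}$. Finite principal submatrices of $R$ are nonsingular, so Lemma~\ref{lem:cell} applies. Here $T_i=0$, and the sum in \eqref{eq:field} vanishes. Thus $V(h)=q(t)+J(1/2)$ up to a negligible error, and $\Pr(e_0\ne0)$ is negligible. Only \eqref{eq:gap} needs a substitute, and we obtain one from Lindley's queueing recursion \cite{L}. Put
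\[
Y_i=|e_i|-(t-|v_i|),\qquad Q_i=\sup_{n\ge0}\sum_{j=i-n+1}^iY_j ,
\]
so that $Y_i\le Q_i-Q_{i-1}$. By \eqref{eq:inc} and stationarity, every field $k$ satisfies
\[
V(h+k)-V(h)\le2\,\E\,Q_0(|k_0|-|k_1|)-\tfrac12\E(|k_0|-|k_1|)^2\le2\,\E Q_0^2 .
\]

The variable $Y_0$ depends only on the sites $-2,\dots,2$, and $Y_0\le K(t+|\xi_{[-2,2]}|)$. If these sites contain no spike and have $|\xi_j|\le t/2$, then $Y_0\le-t/2$. This condition fails with probability $O(e^{-t^2/8})$. Hence $\E e^{6ctY_0}\le e^{-2ct^2}$ for a small constant $c$. The $Y_j$ in one residue class modulo $6$ are independent. By H\"older's inequality, a sum $S_n$ of $n$ consecutive $Y_j$ satisfies $\E e^{ctS_n}\le e^{-cnt^2/3}$.

It follows that $\sum_{n>n_0}\E(S_n)_+^2=O(\rho^2)$ for a constant $n_0$. For $n\le n_0$, the event $S_n>0$ requires some $e_j\ne0$. So $\E Q_0^2$ is negligible, and \eqref{eq:low} holds for this model too.

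Lastly let $\rho\to1$. Put $\nu=\rho t^2$. The operator $(R+\nu)^{-1}$ has entries $G\lambda^{|i-j|}$, where
\[
G=(\nu^2+2\nu)^{-1/2},\qquad\lambda=1+\nu-1/G .
\]
The field $h=(R+\nu)^{-1}(\xi-ts)$ has covariance $(R+\nu)^{-1}$, and $\xi-ts-Rh=\nu h$. Hence, for every field $k$,
\begin{equation}\label{eq:crit}
1-d(t)\le1-V(h+k)=-\nu G-2\nu\ip hk+\ip k{Rk}+2t\eps\,\E'|h_0+k_0|,
\end{equation}
where $\E'$ is expectation conditional on $s_0=0$. Put $a=t\sqrt G$, so that $\nu G=\rho a^2$. Taking $k=0$ gives $1-d(t)\le-\rho a^2+2\eps a$, so only $a\le2\eps/\rho$ matters. Uniformly in this range, $G\to\infty$, $1/G\sim2a^2$ and $\lambda=1-(1+o(1))/G$.

We improve the linear field by a cubic term. Let $U=h/\sqrt G$, $n=\lfloor G\rfloor$ and $H(x)=x^3-3x$. For a small constant $\theta>0$ take
\[
k=\theta\sqrt G\,Z,\qquad Z_i=\frac1n\sum_{j=1}^nH(U_{i+j}).
\]
Each $U_j$ is a Gaussian variable plus a sum of independent terms bounded by $a\to0$. By Lindeberg's theorem, $(U_0,U_j)$ is asymptotically a standard Gaussian pair with correlation $\lambda^j$. This holds uniformly in $j$, with all moments, under both $\E$ and $\E'$. Therefore
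\[
\ip UZ\to0,\qquad\E'|U_0|\to\sqrt{2/\pi},\qquad\E'\,Z_0\sgn U_0\to-c_1,\quad c_1=\sqrt{2/\pi}\int_0^1e^{-3x}dx .
\]
The difference $Z_1-Z_0$ telescopes, so $\ip k{Rk}\le K\theta^2a^2$. Moreover,
\[
|U_0+\theta Z_0|\le|U_0|+\theta Z_0\sgn U_0+2\theta|Z_0|\,1\{|U_0|\le\theta|Z_0|\}.
\]
The event in the last term implies $|U_0|\le\sqrt\theta$ or $|Z_0|\ge1/\sqrt\theta$. By the Cauchy--Schwarz inequality, that term has mean at most $K\theta^{5/4}+o(1)$. Thus \eqref{eq:crit} becomes
\[
1-d(t)\le-a^2\big(1-K\theta^2-o(1)\big)+2\eps a\big(\sqrt{2/\pi}-c_1\theta+K\theta^{5/4}+o(1)\big).
\]
Fixing $\theta$ small and maximizing over $a$ gives $1-\alpha_c\le(2/\pi-c)\eps^2$ for small $\eps$. On the other hand, $1-\alpha_0\sim(2/\pi)\eps^2$ and $\alpha_c\le1$. We summarize as follows.

\begin{theorem}\label{th:adj}
For adjacent correlation with $|r|=1/2$ and even $N$, the reconstruction limit exists, and \eqref{eq:low} holds with $\mu=\delta_{1/2}$. There is $c>0$ such that
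\[
c(1-\rho)^2\le\alpha_c-\alpha_0\le(1-\rho)^2
\]
for all $\rho$ sufficiently close to one.
\end{theorem}

\section{Evaluation of reconstruction limit}

We first make the results explicit for adjacent correlation, taking $r>0$ without loss of generality. Inserting \eqref{eq:rho} into \eqref{eq:low} gives, for $0<r\le1/2$ and $\rho\to0$,
\[
\alpha_c-\alpha_0\sim-\Big(\frac2\pi\Big)^{\frac r{1+r}}\frac{r(1+r)^{3/2}}{(1-r)^{1/2}}\;\rho^{\frac2{1+r}}\Big(2\ln\frac1\rho\Big)^{\frac{1-2r}{1+r}}.
\]
At $r=1/2$ the logarithm disappears:
\[
\alpha_c-\alpha_0\sim-\frac{3\sqrt3}4\Big(\frac2\pi\Big)^{1/3}\rho^{4/3}\approx-1.12\,\rho^{4/3}.
\]
For $r<1/2$ we have $\Theta=0$ and $c_{i,i+j}\to(-\ell)^{|j|}$, where $\ell=(1-\sqrt{1-4r^2})/(2r)$. Hence, as $\rho\to1$,
\[
\alpha_c-\alpha_0\sim\frac8{\pi^2}(1-\rho)^4\sum_{j\ge1}\ell^j(\arcsin\ell^j-\ell^j).
\]
The sum diverges as $r\to1/2$, where Theorem~\ref{th:adj} shows that the exponent drops from four to two. This agrees with the observation in \cite{TK} that the deviation is visible only near $r=1/2$.

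We now draw the general consequences. Say that the limit \emph{crosses} the Donoho--Tanner curve if $\alpha_c<\alpha_0$ for all small $\rho$ and $\alpha_c>\alpha_0$ for all $\rho$ near one.

\begin{corollary}
Let $R$ be well conditioned, and pass to a subsequence along which $\mu_N$ converges.

(a) If $R$ is Toeplitz with a fixed nonconstant spectral density, the limit crosses the curve.

(b) Suppose that $\max_i\sum_j|R_{ij}|$ is bounded. If $\|R-I\|_F^2=o(N)$, then $\alpha_c\to\alpha_0$ for every $\rho$. If $\liminf\|R-I\|_F^2/N>0$, the limit crosses the curve.

(c) If $\alpha_c\to\alpha_0$ for every $\rho$, then $\Theta\to0$ and $N^{-1}\sum_{i\ne j}(R_{ij}^4+c_{ij}^4)\to0$.
\end{corollary}

\begin{proof}
(a) Let $w$ be the spectral density. It has a nonzero Fourier coefficient other than the constant one, so $\mu\ne0$. The product of $R$ and the Toeplitz matrix of $1/w$ differs from $I$ by $o(\sqrt N)$ in Frobenius norm. Thus $R^{-1}$ is equally close to the latter matrix. As $1/w$ is nonconstant, $\liminf\Delta>0$. Theorems~\ref{th:low} and \ref{th:high} apply.

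(b) In the first case, use \eqref{eq:gap} with $h_i=h_i^{\{i\}}$ and $e=-(R-I)h$. The maximal correlation inequality for Gaussian pairs gives $|\E h_ih_j|\le|R_{ij}|q(t)$, so the covariance of $h$ has bounded norm. Hence $\ip ee\to0$ and $V(h)\to q(t)$.

In the second case, H\"older's inequality and the bounded row sums give $\sum_{i\ne j}R_{ij}^4\ge cN$, so $\mu\neq0$. For $i\ne j$ we have $R_{ij}\omega_j=-\sum_{k\ne j}R_{ik}(R^{-1})_{kj}$. Since $R$ is bounded on $\ell_4$, it follows that $\sum_{i\ne j}c_{ij}^4\ge cN$. Both theorems apply.

(c) Otherwise Theorem~\ref{th:low} or Theorem~\ref{th:high} gives a strict deviation along a subsequence.
\end{proof}

\section{Conclusions and Discussion}

We determined how the $L_1$ reconstruction limit of a Kronecker-type matrix departs from the Donoho--Tanner curve at both ends of the density range. Three points deserve mention.

First, the two ends are governed by different quantities. At low density the most strongly correlated pairs decide. Two such columns tend to violate their dual constraints together, and one correction repairs both, which lowers the limit. At high density the partial correlations decide, and their leading contribution is positive.

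Second, the results give necessary conditions for universality, a question discussed in \cite{TK2}. Within the well-conditioned Kronecker model, the whole Donoho--Tanner curve can survive only if both the correlations and the partial correlations vanish in an averaged $\ell_4$ sense. This complements the sufficient condition of \cite{CZ}. For bounded row sums we obtained a complete dichotomy.

Finally, our results are asymptotic in $\rho$. They do not locate the change of sign or show that it is unique, and they do not certify the numerical value at $\rho=1/2$ reported in \cite{TK}. We also do not know whether there is a single density above which the Donoho--Tanner curve is optimal among all correlation matrices.

\end{document}
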